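\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\qed}{\hfill $\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Recycling Very Inexact Newton Directions in a Feasible
Interior Point Method for Convex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study feasible interior point methods for convex quadratic programming whose
linear solver guarantees only a relative residual $\delta$, with $\delta$
arbitrarily close to one. We show that if each inexact direction is used once
and discarded, then reducing the duality gap by a factor $\eps$ takes
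$\Theta(\sqrt n\,(1-\delta)^{-1}\ln(1/\eps))$ solver calls in the worst case.
We give an algorithm which stores at most $1/(1-\delta)$ directions, recombines
them, and needs only $\cO(\sqrt n\,(1-\delta)^{-1/2}\ln(1/\eps))$ calls, up to
a factor $\ln(2/(1-\delta))$. No such acceleration is possible for a single
Newton system. Apart from the logarithmic factor, and until it exceeds $n$, the
new bound is optimal among methods which treat indistinguishable variables alike.
\end{abstract}

{\it Keywords:} Inexact Newton Method, Interior Point Algorithms, Quadratic
Programming, Subspace Recycling, Worst-case Complexity, Lower Bounds.

\section{Introduction}

An interior point method (IPM) does not need accurate Newton directions.
Gondzio \cite{G} proved this for feasible primal-dual methods in convex
quadratic programming. In his setting the directions satisfy the feasibility
equations exactly, and the complementarity equation up to a relative residual
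$\delta$, as in the inexact Newton method \cite{DES}. With $\delta=0.3$ his
short-step algorithm still solves a problem with $n$ variables in
$\cO(\sqrt n\ln(1/\eps))$ iterations.

This setting has a feature which the analysis in \cite{G} does not use. However
poor a direction is, it lies in a linear space which is the same at all
iterations. It can therefore be stored and combined with later directions
without any loss of feasibility. We ask what this is worth when the solver is
weak. Suppose that a call to the solver removes only a small fraction
$1-\delta$ of the residual. {\it How many calls are needed, and does it help to
keep the old directions?}

Later work on inexact feasible IPMs includes predictor-corrector methods
\cite{DCAD} and methods designed for quantum linear solvers \cite{WMAYT}, both of
which ask for reasonably accurate solves. Closest to our question is the work of
Schork and Gondzio \cite{SG}. Their potential reduction method for linear
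programming admits any tolerance $\kappa<1$ in conditions on the scaled
residual, and their proof gives $\cO(\sqrt n\,(1-\kappa)^{-4}\ln(1/\eps))$
iterations. The best dependence on $\delta$ known to us is obtained by combining
\cite{G} with iterative refinement. This spends $\cO(1/(1-\delta))$ calls on
each Newton system, and in total
\begin{equation}\label{old}
 \cO\Big(\frac{\sqrt n}{1-\delta}\,\ln\frac1\eps\Big).
\end{equation}
There is a reason to expect (\ref{old}) to be final. For one linear system, no
recombination of the answers of such a solver beats iterative refinement in the
worst case. Knyazev and Lashuk \cite{KL} identified this phenomenon for
conjugate gradients with variable preconditioning.

We will show that (\ref{old}) is indeed optimal for methods which step along the
latest direction only, whatever their targets and stepsizes
(Theorem~\ref{T2}). Our main result (Theorem~\ref{T1}) is that recycling
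nevertheless reduces the number of calls to
\begin{equation}\label{new}
 \cO\Big(\sqrt{\frac{n}{1-\delta}}\;\ln\frac{2}{1-\delta}\;\ln\frac1\eps\Big).
\end{equation}
Thus, for the price of solving one Newton system to a fixed accuracy, the
algorithm covers nearly $(1-\delta)^{-1/2}$ short steps of the central path. We
will also prove a lower bound
$\Omega(\min\{n,\sqrt{n/(1-\delta)}\ln(1/\eps)\})$ for methods with unlimited
memory, provided that they treat indistinguishable variables alike
(Theorem~\ref{T3}). The lower bounds in \cite{TY,DNT,ABGJ} rest on the geometry
of the central path and do not involve the accuracy of the solver.

Several ingredients have precedents. Jarre and Wechs \cite{JW} and Mehrotra and
Li \cite{ML} search the span of several directions within one IPM iteration, and
recycling is an established technique for sequences of linear systems
\cite{Parks}. Our outer loop is the classical logarithmic barrier method with
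medium updates \cite{RTV}. Determinants have been used to bound the number of
unproductive iterations of quasi-Newton methods \cite{BN} and, along the central
path, by Vladu \cite{V}. Our analysis combines a determinant bound with the
dyadic argument of the Rademacher--Menshov inequality \cite{KS}. The last lower
bound follows the pattern, familiar from first-order methods \cite{N}, in which
each call reveals a bounded number of links of a chain.

Section~\ref{Back} defines the solver and the barrier function.
Section~\ref{Comp} contains the algorithm and the three complexity results.
Section~\ref{Prac} discusses the costs which these results do not count, and
Section~\ref{Conc} concludes.

\section{Inexact feasible methods: background}\label{Back}

We consider the problem
\[
 \min\ c^Tx+\tfrac12x^TQx\quad\mbox{s.t.}\quad Ax=b,\ x\ge0,
\]
with $A\in\R^{m\times n}$ of full row rank and $Q$ positive semidefinite. The
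multiplier $y$ is determined by $x$ and the dual slack $s$, so we omit it and
write $z=(x,s)\in\R^{2n}$. Let
\[
 \cF^0=\{(x,s)>0 \mid Ax=b,\ A^Ty+s-Qx=c\mbox{ for some }y\}.
\]
The duality gap on $\cF^0$ is $x^Ts$. We write $X={\rm diag}(x)$ and
$S={\rm diag}(s)$, $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean
norm. With $\bar\mu=x^Ts/n$, the neighbourhoods used in \cite{G} are
\[
 N_2(\theta)=\{z\in\cF^0\mid\|XSe-\bar\mu e\|\le\theta\bar\mu\},\qquad
 N_S(\gamma)=\{z\in\cF^0\mid\gamma\bar\mu\le x_js_j\le\bar\mu/\gamma\ \ \forall j\}.
\]
Given $z^0\in\cF^0$ with $(x^0)^Ts^0=n\mu^0$ and $\eps\in(0,1/2]$, the task is to
find a feasible point with $x^Ts\le\eps n\mu^0$.

The directions which preserve the equality constraints form the
$n$-dimensional space
\[
 \cL=\{h=(\Delta x,\Delta s)\mid A\Delta x=0,\
 \Delta s=Q\Delta x-A^T\Delta y\mbox{ for some }\Delta y\},
\]
and
\begin{equation}\label{mono}
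 \Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0\quad\mbox{on }\cL .
\end{equation}
For a positive diagonal matrix $D$ let $M_Dh=D^{-1}\Delta x+D\Delta s$. By
(\ref{mono}), $\|M_Dh\|^2\ge\|D^{-1}\Delta x\|^2+\|D\Delta s\|^2$, so $M_D$ is a
bijection from $\cL$ to $\R^n$. The Newton equation for a target $\mu>0$ is
$S\Delta x+X\Delta s=\xi$ with $\xi=\mu e-XSe$. After multiplication by
$(XS)^{-1/2}$ it reads $M_Dh=g$, where
\begin{equation}\label{Newton}
 D=X^{1/2}S^{-1/2},\qquad g=(XS)^{-1/2}(\mu e-XSe).
\end{equation}

Let $\delta\in(0,1)$. A {\it $\delta$-solver} receives a positive diagonal $D$
and a vector $g\neq0$, and returns some $h\in\cL$ with
\begin{equation}\label{test}
 \|M_Dh-g\|\le\delta\|g\|.
\end{equation}
Nothing else is assumed about $h$. Condition (\ref{test}) is the Euclidean test
of \cite{G} with $(D,D^{-1})$ in place of $(X,S)$; that is, the residual is
measured in the scaled system, as in \cite{SG}. We put
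\[
 \chi=\sqrt{1-\delta^2},\qquad\mbox{so that}\qquad 1-\delta\le\chi^2\le2(1-\delta).
\]
Squaring (\ref{test}) gives $2g^TM_Dh\ge\|M_Dh\|^2+\chi^2\|g\|^2$, and hence
\begin{equation}\label{cos}
 g^TM_Dh\ge\chi\|g\|\,\|M_Dh\|>0 .
\end{equation}

Let us recall why recycling is useless for a single system (cf.\ \cite{KL}). Fix
$D$ and $g$. Let $V$ be the span of the vectors $M_Dh$ returned so far, and let
$r$ be the component of $g$ orthogonal to $V$. If the next right-hand side is
$v+\zeta$ with $v\in V$ and $\zeta\perp V$, the solver may return
$M_Dh=v+\chi^2\zeta+\chi\delta\|\zeta\|u$, where $u$ is a unit vector orthogonal
to $V$, $\zeta$ and $r$. This reduces $\|r\|^2$ by at most $\chi^2\|r\|^2$.
After $k\le n-2$ calls, every combination of the answers still has residual at
least $\delta^k\|g\|$.

We measure proximity to the central path by the primal-dual barrier function
\[
 \Psi_\mu(z)=\sum_{j=1}^n\psi(w_j),\qquad w_j=\frac{x_js_j}{\mu},\qquad
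 \psi(t)=t-1-\ln t\ge0 .
\]
Direct expansion shows that if $z\in\cF^0$, $h\in\cL$ and $z+h>0$, then
\begin{equation}\label{expand}
 \Psi_\mu(z+h)=\Psi_\mu(z)+\nabla\Psi_\mu(z)^Th+\frac{\Delta x^T\Delta s}{\mu}
 +\sum_{i=1}^{2n}\psi\Big(1+\frac{h_i}{z_i}\Big).
\end{equation}
By (\ref{mono}), $\Psi_\mu$ is strictly convex on $\cF^0$. Its level sets are
compact: on such a set the products $x_js_j$ are bounded above and away from
zero, and (\ref{mono}) gives $x^Ts^0+s^Tx^0\le x^Ts+n\mu^0$. Hence $\Psi_\mu$ has
a unique minimiser on every nonempty affine section of $\cF^0$. Finally, for $D$
and $g$ as in (\ref{Newton}),
\begin{equation}\label{grad}
 \nabla\Psi_\mu(z)^Th=-\frac{g^TM_Dh}{\mu},\qquad
 \frac{\|g\|^2}{\mu}=\sum_{j=1}^n\Big(w_j-2+\frac1{w_j}\Big)\ge\Psi_\mu(z),
\end{equation}
where the inequality follows from $\ln t\ge1-1/t$.

\section{Worst-case complexity results}\label{Comp}

All results in this section count calls to a $\delta$-solver. We first prove the
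upper bound and then the two lower bounds.

\subsection{Analysis of the recycling method}

The algorithm has a memory parameter $q=2^\ell$, where $\ell\ge0$ is an integer
and $q\le\min\{n,\chi^{-2}\}$. We set
\begin{equation}\label{par}
 E=\frac{q}{200(\ell^2+2)},\qquad \eta=\sqrt{E/n}.
\end{equation}
Then $1/400\le E\le q/400$, and so $\chi^2E\le1$ and $\eta\le1/20$.

{\bf Algorithm R.} Start with $z=z^0$ and $\mu=\mu^0$.
\begin{enumerate}
\item While $\Psi_\mu(z)>E$, perform the following {\it cycle}. Put $z_0=z$ and
$\cL_0=\{0\}$. For $k=0,\dots,q-1$, as long as $\Psi_\mu(z_k)>E$:
 \begin{enumerate}
 \item call the solver with the data (\ref{Newton}) at $z_k$, obtaining $d_k\in\cL$;
 \item put $\cL_{k+1}={\rm span}\{d_0,\dots,d_k\}$;
 \item let $z_{k+1}$ minimise $\Psi_\mu$ over the positive points of $z_0+\cL_{k+1}$.
 \end{enumerate}
Replace $z$ by the last point computed and discard the directions.
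\item If $\mu\le\eps\mu^0/2$, stop. Otherwise replace $\mu$ by $\mu/(1+\eta)$ and
return to Step 1.
\end{enumerate}

For $q=1$ this is a short-step method with a line search. For large $q$ the
threshold $E$ is large, and some products $w_j$ may be very small. This is the
main difficulty. The test (\ref{test}) gives little weight to relative errors in
such components, whereas these errors limit the stepsize, so an individual call
may be almost useless. We will show that this cannot happen often within a cycle.

For $1\le i\le2n$ let $i'=i\pm n$ be the index of the complementary variable, and
let $w_i=z_iz_{i'}/\mu$. We use two quadratic forms on $\cL$:
\begin{equation}\label{forms}
 P_z(h)=\frac{2\Delta x^T\Delta s}{\mu}+\sum_{i=1}^{2n}\frac{w_i}{z_i^2}\,h_i^2,
 \qquad
 H_z(h)=\frac{2\Delta x^T\Delta s}{\mu}+\sum_{i=1}^{2n}\frac{\max\{1,w_i\}}{z_i^2}\,h_i^2 .
\end{equation}
Both are positive definite on $\cL$, and $P_z\le H_z$. The first is the norm seen
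by the solver: $P_z(h)=\|M_Dh\|^2/\mu$ for $D$ as in (\ref{Newton}). The second
controls the step. Indeed, $\psi(1+t)\le t^2$ for $|t|\le1/2$, so
(\ref{expand}) gives
\begin{equation}\label{descent}
 H_z(h)\le\tfrac14\quad\Longrightarrow\quad z+h>0\ \mbox{ and }\
 \Psi_\mu(z+h)\le\Psi_\mu(z)+\nabla\Psi_\mu(z)^Th+H_z(h).
\end{equation}

In the next three lemmas we consider a cycle which starts with
$\Psi_\mu(z_0)\le4E$ and makes all $q$ calls. We write $\Psi_k=\Psi_\mu(z_k)$. By
construction,
\begin{equation}\label{orth}
 \nabla\Psi_\mu(z_k)^Th=0\quad\mbox{for all }h\in\cL_k .
\end{equation}
By (\ref{cos}) and (\ref{grad}), $\nabla\Psi_\mu(z_k)^Td_k<0$. Thus
$d_k\notin\cL_k$, and the directions are linearly independent. We measure the new
part of $d_k$ in both forms:
\[
 \alpha_k=\min_{h\in d_k+\cL_k}H_{z_k}(h),\qquad
 \beta_k=\min_{h\in d_k+\cL_k}P_{z_k}(h),\qquad 0<\beta_k\le\alpha_k .
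\]

\begin{lem}\label{Lgain}
For $0\le k<q$ we have $\Psi_k-\Psi_{k+1}\ge\frac14\chi^2E\,\beta_k/\alpha_k$.
\end{lem}

{\bf Proof:} Take $h\in d_k+\cL_k$ with $H_{z_k}(h)=\alpha_k$. Using
(\ref{orth}), (\ref{grad}), (\ref{cos}) and $\Psi_k>E$ we get
\[
 -\nabla\Psi_\mu(z_k)^Th=-\nabla\Psi_\mu(z_k)^Td_k
 \ge\chi\sqrt{\Psi_k\,P_{z_k}(d_k)}\ge\chi\sqrt{E\beta_k}.
\]
Let $\lambda=\chi\sqrt{E\beta_k/\alpha_k}\le1$ and
$\hat h=\lambda h/(2\sqrt{\alpha_k})$. Then $H_{z_k}(\hat h)=\lambda^2/4$, and
(\ref{descent}) gives $\Psi_\mu(z_k+\hat h)\le\Psi_k-\lambda^2/2+\lambda^2/4$.
The claim follows because $z_k+\hat h\in z_0+\cL_{k+1}$. \qed

Next we show that few variables change much at any time during the cycle. Let
$\omega(t)=t^2/(2+|t|)$. This function is even, convex and increasing in $|t|$,
and it satisfies
\begin{equation}\label{omega}
 \omega(t)\le\psi(\exp t),\qquad
 |t|\le\omega(t)+\sqrt{2\omega(t)},\qquad
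 \omega\Big(\sum_{p=1}^{\ell}u_p\Big)\le\ell\sum_{p=1}^{\ell}\omega(u_p).
\end{equation}
The first inequality follows from $\exp u\ge1+u+u^2/2$ and
$\exp(-u)\ge(2-u)/(2+u)$ for $u\ge0$. The second follows by solving
$t^2=\omega(t)(2+|t|)$ for $|t|$. The third follows from convexity and
$\omega(\ell u)\le\ell^2\omega(u)$.

\begin{lem}\label{Lchain}
Let $t_i=\max_{0\le k<q}|\ln(z_{k,i}/z_{0,i})|$. Then
$\sum_{i=1}^{2n}\omega(t_i)\le4E\ell^2$.
\end{lem}

{\bf Proof:} If $\ell=0$ then every $t_i$ is zero, so let $\ell\ge1$. For an
interval $I=[k,k']$ with integers $0\le k<k'\le q$, put
$u_i(I)=\ln(z_{k,i}/z_{k',i})$. We apply (\ref{expand}) at $z_{k'}$ with
$h=z_k-z_{k'}\in\cL_{k'}$. The linear term vanishes by (\ref{orth}), so
(\ref{mono}) and (\ref{omega}) give
\begin{equation}\label{pyth}
 \sum_{i=1}^{2n}\omega(u_i(I))\le\Psi_k-\Psi_{k'} .
\end{equation}
For each $p=0,\dots,\ell-1$ divide $[0,q]$ into consecutive intervals of length
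$2^p$, and let $\mathcal I$ be the collection of all these intervals. For a fixed
$p$ the right-hand sides of (\ref{pyth}) add up to $\Psi_0-\Psi_q\le4E$. Hence
$\sum_{I\in\mathcal I}\sum_i\omega(u_i(I))\le4E\ell$.

By the binary expansion of $k<q$, the interval $[0,k]$ is a concatenation of at
most $\ell$ members of $\mathcal I$. The last inequality in (\ref{omega})
therefore gives $\omega(t_i)\le\ell\sum_{I\in\mathcal I}\omega(u_i(I))$. It remains
to sum over $i$. \qed

The following lemma is the place where recycling pays. The two forms may differ
greatly on $d_k$ itself, but on its new part they agree on average.

\begin{lem}\label{Ldet}
We have $\prod_{k=0}^{q-1}(\alpha_k/\beta_k)\le4^q$.
\end{lem}

{\bf Proof:} We first replace the changing forms by two fixed ones. In the sum
defining $H_{z_k}$ in (\ref{forms}), replace the coefficient of each $h_i^2$ by
its maximum over $0\le k<q$, and call the resulting form $\overline H$. Define
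$\underline P$ from $P_{z_k}$ in the same way, using minima. The term
$2\Delta x^T\Delta s/\mu$ is kept in both. These forms are positive definite on
$\cL$, and $\underline P\le P_{z_k}\le H_{z_k}\le\overline H$ for $k<q$.

Let $\rho_i\ge1$ be the ratio of the two coefficients of $h_i^2$, and let
$w_{k,i}$ be the value of $w_i$ at $z_k$. We have
\[
 z_{0,i}^2\,\frac{w_{k,i}}{z_{k,i}^2}
 =w_{0,i}\,\frac{z_{k,i'}}{z_{0,i'}}\,\frac{z_{0,i}}{z_{k,i}},
\]
whose logarithm is within $t_i+t_{i'}$ of $\ln w_{0,i}$. Also
$\ln(z_{0,i}^2/z_{k,i}^2)\le2t_i$. Therefore
\[
 \ln\rho_i\le\max\{2t_i+2t_{i'},\ 3t_i+t_{i'}-\ln w_{0,i}\}
 \le3t_i+2t_{i'}+|\ln w_{0,i}| .
\]
Put $\Gamma=4E(\ell^2+2)=q/50$. Lemma~\ref{Lchain} gives
$\sum_i\omega(t_i)\le\Gamma$, and (\ref{omega}) gives
$\sum_i\omega(\ln w_{0,i})\le2\Psi_0\le\Gamma$. By the second inequality in
(\ref{omega}) and the Cauchy--Schwarz inequality, any $q$ of the numbers $t_i$
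add up to at most $\Gamma+\sqrt{2q\Gamma}=0.22q$. The same holds for the numbers
$|\ln w_{0,i}|$. If $\rho_{(1)}\ge\rho_{(2)}\ge\dots$ are the sorted ratios, then
\begin{equation}\label{top}
 \sum_{j=1}^q\ln\rho_{(j)}\le6\cdot0.22\,q\le q\ln4 .
\end{equation}

The Gram determinant of $d_0,\dots,d_{q-1}$ in any inner product is the product
of the squared distances from $d_k$ to $\cL_k$. Hence $\prod_k\alpha_k$ is at most
the Gram determinant for $\overline H$, and $\prod_k\beta_k$ is at least the one
for $\underline P$. The quotient of these determinants is
$\lambda_1\cdots\lambda_q$, where $\lambda_1\ge\dots\ge\lambda_q$ are the
eigenvalues of $\overline H$ relative to $\underline P$ on $\cL_q$.

Consider the vectors of $\cL_q$ which vanish in the $j-1$ components with the
largest $\rho_i$. They form a subspace of codimension at most $j-1$. On this
subspace $\overline H\le\rho_{(j)}\underline P$, by (\ref{mono}) and
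$\rho_{(j)}\ge1$. The Courant--Fischer theorem gives $\lambda_j\le\rho_{(j)}$, and
(\ref{top}) completes the proof. \qed

\begin{lem}\label{Lcentre}
If Step 1 is entered with $\Psi_\mu(z)\le4E$, it ends after at most $49/\chi^2$
calls.
\end{lem}

{\bf Proof:} The barrier function does not increase during Step 1, so the
previous lemmas apply to every cycle which makes $q$ calls. Lemma~\ref{Ldet} and
the arithmetic-geometric mean inequality give $\sum_k\beta_k/\alpha_k\ge q/4$. By
Lemma~\ref{Lgain}, such a cycle reduces $\Psi_\mu$ by at least $\chi^2Eq/16$. A
cycle which ends with $\Psi_\mu>E$ has made $q$ calls, so there are at most
$48/(\chi^2q)$ of these. The final cycle adds at most $q\le\chi^{-2}$ calls. \qed

The bound in Lemma~\ref{Lcentre} does not grow with $E$. The permissible
reduction of $\mu$ does, as the following standard calculation shows.

\begin{lem}\label{Lupdate}
If $\Psi_\mu(z)\le E$, then $x^Ts\le(1+2\eta)n\mu$ and
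$\Psi_{\mu/(1+\eta)}(z)\le4E$.
\end{lem}

{\bf Proof:} Let $\bar w=x^Ts/(n\mu)$. Convexity of $\psi$ gives
$\psi(\bar w)\le E/n=\eta^2$. Since
$\psi(1+2\eta)\ge2\eta^2-8\eta^3/3>\eta^2$, we get $\bar w\le1+2\eta$. Consequently
\[
 \Psi_{\mu/(1+\eta)}(z)=\Psi_\mu(z)+n\eta(\bar w-1)+n\psi(1+\eta)
 \le E+2E+E/2\le4E ,
\]
as required. \qed

We can now state the main result.

\begin{teo}\label{T1}
Let $z^0\in N_2(0.1)$, $\delta\in(0,1)$ and
$q=2^\ell\le\min\{n,(1-\delta^2)^{-1}\}$. With any $\delta$-solver, Algorithm R
finds $z\in\cF^0$ with $x^Ts\le\eps n\mu^0$ after at most
\begin{equation}\label{bound}
 1400\,\frac{\sqrt{\ell^2+2}}{1-\delta^2}\,\sqrt{\frac nq}\;\ln\frac2\eps
\end{equation}
calls. In particular, for every $\delta\in(0,1)$ such a point can be found with
\[
 \cO\Big(\sqrt{\frac{n}{1-\delta}}\;\ln\frac{2}{1-\delta}\;\ln\frac1\eps\Big)
\]
calls while storing at most $1/(1-\delta)$ directions. It can also be found with
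at most $n$ calls while storing at most $n$ directions.
\end{teo}

{\bf Proof:} Initially $\Psi_{\mu^0}(z^0)\le\sum_j(w_j-1)^2\le0.01\le4E$. By
Lemma~\ref{Lupdate}, Step 1 is always entered with $\Psi_\mu(z)\le4E$, and the
final point satisfies $x^Ts\le2n\mu\le\eps n\mu^0$. Since $\eta\le1/20$, the number
of executions of Step 1 is at most
\[
 1+\Big\lceil\frac{\ln(2/\eps)}{\ln(1+\eta)}\Big\rceil\le\frac2\eta\,\ln\frac2\eps .
\]
Lemma~\ref{Lcentre} and (\ref{par}) now give (\ref{bound}).

For the last claim, fix $\mu=\eps\mu^0$ and continue a single cycle as long as
$\Psi_\mu(z_k)>0$. The directions are linearly independent and $\dim\cL=n$, so a
point with $XSe=\mu e$ is reached within $n$ calls.

If $\chi^{-2}>n$, this also proves the second claim. Otherwise we take for $q$ the
largest power of two not exceeding $\chi^{-2}$. Then
$\chi^{-2}/\sqrt q\le\sqrt2/\chi$ and $q\le1/(1-\delta)$, and the second claim
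follows from (\ref{bound}). \qed

\subsection{A lower bound for methods without recycling}

We call a method {\it memoryless} if each of its iterations has the following
form. At the current point $z\in\cF^0$ it calls the solver with
$D=X^{1/2}S^{-1/2}$ and an arbitrary $g\ne0$, receives $h$, and moves to an
arbitrary positive point of the line $z+\R h$. The right-hand side and the
stepsize may depend on the problem data and on the whole history. No
neighbourhood is imposed. Algorithm R with $q=1$ is memoryless and attains
(\ref{old}).

The hard problem is simply
\begin{equation}\label{easy}
 \min\ e^Tx\quad\mbox{s.t.}\quad x\ge0 ,
\end{equation}
for which $s=e$ and $\cL=\R^n\times\{0\}$. For $x>0$ let $v=X^{1/2}e$, let $J$
index four smallest entries of $v$, and put
\[
 R(x)=\|v\|=\sqrt{x^Ts},\qquad G(x)=\sum_{j\in J}v_j,\qquad F(x)=R(x)-G(x).
\]
Given $g$, the solver chooses a unit vector $u$ supported on $J$ and orthogonal to
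$g$, $e$ and $v$. It returns
\begin{equation}\label{bad}
 \Delta x=\chi\|g\|X^{1/2}a,\quad\Delta s=0,\qquad\mbox{where }
 a=\chi\frac{g}{\|g\|}+\delta u .
\end{equation}
Here $\|a\|=1$. The residual is $-\delta^2g+\chi\delta\|g\|u$, which has norm
$\delta\|g\|$, so (\ref{test}) holds.

\begin{lem}\label{Lmem}
Let $\delta\ge0.98$. Every positive point $x^+$ on the line through $x$ in the
direction (\ref{bad}) satisfies $F(x^+)\ge F(x)-25\chi^2G(x)$.
\end{lem}

{\bf Proof:} We have $\chi\le1/5$ and $\delta^2\ge24/25$. Write
$x_j^+=v_j^2+tv_ja_j$ with $t\in\R$, and abbreviate $R=R(x)$ and $G=G(x)$. Since
$u\perp v$, we have $R(x^+)^2\ge R^2-\chi|t|R$, and so
\begin{equation}\label{Rplus}
 R(x^+)\ge R-\chi|t| .
\end{equation}
Since $u\perp e$, we have $|\sum_{j\in J}a_j|\le2\chi$. Since $u^Ta=\delta$, we have
$\sum_{j\in J}a_j^2\ge\delta^2$. Positivity of $x^+$ means $ta_j>-v_j$, which
implies $|ta_j|\le ta_j+2v_j$. Summing over $J$ gives
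$\delta|t|\le2\chi|t|+2G$, and hence $|t|\le4G$.

For $y>-1$,
\[
 1+\frac y2-\sqrt{1+y}=\frac{y^2}{2(1+\sqrt{1+y})^2}\ge\frac{y^2}{4(2+y)} .
\]
We use this with $y=ta_j/v_j$ for $j\in J$, noting that $0<2v_j+ta_j\le6G$:
\begin{equation}\label{Gplus}
 G(x^+)\le\sum_{j\in J}\sqrt{x_j^+}
 \le\sum_{j\in J}\Big(v_j+\frac{ta_j}2-\frac{t^2a_j^2}{24G}\Big)
 \le G+\chi|t|-\frac{t^2}{25G}.
\end{equation}
By (\ref{Rplus}) and (\ref{Gplus}),
$F(x^+)-F(x)\ge-2\chi|t|+t^2/(25G)\ge-25\chi^2G$. \qed

\begin{teo}\label{T2}
Let $n\ge256$ and $0.98\le\delta<1$. There is a $\delta$-solver for (\ref{easy})
with which every memoryless method, from every starting point, needs at least
\[
 \frac{\sqrt n}{800\,(1-\delta^2)}\,\ln\frac1{4\eps}
\]
calls to reduce the duality gap by the factor $\eps$.
\end{teo}

{\bf Proof:} At every point $G\le4e^Tv/n\le4R/\sqrt n$. Hence $R/2\le F\le R$ and
$G\le8F/\sqrt n$. Since $200\chi^2/\sqrt n\le1/2$, Lemma~\ref{Lmem} gives
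\[
 F(x^+)\ge(1-200\chi^2/\sqrt n)\,F(x)\ge\exp(-400\chi^2/\sqrt n)\,F(x).
\]
After $T$ calls the gap $R^2$ is therefore at least
$\frac14\exp(-800\chi^2T/\sqrt n)$ times its initial value. \qed

For methods which stay in $N_S(\gamma)$, and hence for those which stay in
$N_2(1-\gamma)$, the scaling in (\ref{test}) is immaterial. Given an unscaled
right-hand side $\xi$, apply the solver to $g=(XS)^{1/2}\xi$. By (\ref{cos}), the
cosine of the angle between $\xi$ and $S\Delta x+X\Delta s=(XS)^{1/2}M_Dh$ is at
least $\gamma\chi$. A multiple of $h$ then passes the unscaled Euclidean test of
\cite{G} with tolerance $\delta'=\sqrt{1-\gamma^2\chi^2}$. So for $\delta'$ close to
one Theorem~\ref{T2} holds for that test too, with an extra factor $\gamma^2$.

\subsection{A lower bound for methods with recycling}

Two indices are {\it indistinguishable} at a given moment if they carry equal
entries in $x^0$, in $s^0$, and in each $\Delta x$ and $\Delta s$ returned so far. We
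call a method {\it symmetric} if indistinguishable indices also carry equal
entries in its next $D$ and $g$, and in the $x$ and $s$ which it outputs. Its
memory and computing power are unlimited, and $D$ need not come from a feasible
point. A method is symmetric whenever it builds its vectors from the starting
point and the answers by operations applied uniformly to all components, with
arbitrary scalar parameters. This covers the methods of Theorem~\ref{T1},
iterative refinement, and the usual predictor and corrector steps.

Let $n\ge24$ and $0.3\le\delta<1$. Put $n_i=n-i$ and
\[
 \kappa=\frac{\chi}{\sqrt2\,\delta}\le\frac{\sqrt n}2,\qquad
 \tau_i=\kappa\sqrt{\frac{n_i+1}{n_i}}\ge\kappa\quad(1\le i<n).
\]
We use the orthonormal Helmert basis of $\R^n$, defined by $f_0=e/\sqrt n$ and
\[
 f_i^Tx=\sqrt{\frac{n_i}{n_i+1}}\,\Big(x_i-\frac1{n_i}\sum_{j>i}x_j\Big),
 \qquad1\le i<n .
\]
The space $\cS_k={\rm span}\{f_0,\dots,f_k\}$ consists of the vectors whose last
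$n-k$ entries are equal. Define
\[
 p_k=-f_0+\sum_{\substack{1\le i\le k\\ i\ \rm odd}}\tau_if_i,\qquad
 p'_k=-f_0+\sum_{\substack{1\le i\le k\\ i\ \rm even}}\tau_if_i,\qquad
 u_i=\begin{cases}f_i-\tau_ip'_{i-1},&i\mbox{ odd},\\
                  f_i-\tau_ip_{i-1},&i\mbox{ even}.\end{cases}
\]
The vectors $u_1,\dots,u_{n-1}$ are linearly independent, and $p_k^Tp'_l=1$ for all
$k$ and $l$. It follows that, for $i\le k$, we have $u_i\perp p_k$ if $i$ is odd and
$u_i\perp p'_k$ if $i$ is even. Since $u_i\in\cS_i$, it follows in turn that
$u_i\perp u_j$ whenever $i$ and $j$ have different parity.

The hard problem is the linear program in which the rows of $A$ are the $u_i^T$
with $i$ even, $b=Ae$, $c=e$ and $Q=0$. The starting point $z^0=(e,e)$ lies on its
central path. The space $\cL$ contains $(u_i,0)$ for odd $i$ and $(0,u_i)$ for even
$i$. We first show that the solver need only distinguish two more indices in each
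call.

\begin{lem}\label{Llink}
Let $k\le n-3$ be even and let $De,\,g\in\cS_k$. Then (\ref{test}) holds for some
$h\in\cL$ with $\Delta x,\Delta s\in\cS_{k+2}$.
\end{lem}

{\bf Proof:} For $l\in\{k,k+2\}$ let $V_l$ be spanned by the vectors $D^{-1}u_i$
($i\le l$ odd) and $Du_i$ ($i\le l$ even). It has dimension $l$, so it is a
hyperplane in $\cS_l$. It suffices to show that
${\rm dist}(g,V_{k+2})\le\delta\|g\|$.

Let $\zeta\in\cS_k$ be a unit normal to $V_k$. The vector $D^{-1}\zeta\in\cS_k$ is
orthogonal to the $u_i$ with odd $i\le k$. By counting dimensions, it equals $ap_k$
plus a combination of the $u_i$ with even $i\le k$, where $a=\zeta^TD^{-1}p'_k$.
Likewise $D\zeta$ equals $a'p'_k$ plus a combination of the $u_i$ with odd $i\le k$,
where $a'=\zeta^TDp_k$. The inner product of these two vectors gives
$aa'=\|\zeta\|^2=1$.

Let $d$ be the common value of the last $n-k$ diagonal entries of $D$, and put
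$t=ad$. The two additional generators of $V_{k+2}$ are
\begin{align*}
 D^{-1}u_{k+1}&=d^{-1}f_{k+1}-\tau_{k+1}D^{-1}p'_k,\\
 Du_{k+2}&=df_{k+2}-\tau_{k+2}\tau_{k+1}df_{k+1}-\tau_{k+2}Dp_k .
\end{align*}
Using $a'=d/t$, we see that both are orthogonal to
\[
 \hat\zeta=\zeta+\tau_{k+1}tf_{k+1}+\tau_{k+2}(t^{-1}+\tau_{k+1}^2t)f_{k+2}.
\]
So $\hat\zeta$ is a normal to $V_{k+2}$ in $\cS_{k+2}$, and
$\|\hat\zeta\|^2\ge1+\kappa^2(t^2+t^{-2})\ge1+2\kappa^2=\delta^{-2}$. Since
$g\in\cS_k$, the distance is $|g^T\zeta|/\|\hat\zeta\|\le\delta\|g\|$. \qed

\begin{lem}\label{Lgap}
Let $k\le n/2$. If $x,s\in\cS_k$ are nonnegative and primal and dual feasible,
then $x^Ts\ge\frac n9\exp(-2\kappa k/\sqrt n)$.
\end{lem}

{\bf Proof:} Put $\pi_i=p_i^T(x-e)$ and $\Sigma_i=\sum_{j>i}x_j$. For odd $i$, the
definition of $p_i$ and $x_i\ge0$ give
\begin{equation}\label{odd}
 \pi_{i-1}=\pi_i-\kappa\Big(x_i-\frac{\Sigma_i}{n_i}\Big)
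 \le\pi_i+\frac{\kappa}{n_i}\Sigma_i,\qquad\Sigma_i\le\Sigma_{i-1}.
\end{equation}
For even $i\ge2$ we have $\pi_{i-1}=\pi_i$. The constraint $u_i^T(x-e)=0$ then reads
$f_i^Tx=\tau_i\pi_i$, or equivalently
\begin{equation}\label{even}
 \Sigma_i+\kappa\pi_i=\frac{n_i}{n_i+1}\,\Sigma_{i-1}.
\end{equation}
Since $f_i^Tx=0$ for $i>k$, we have $\pi_k=\pi_{k+1}=\pi_{k+2}$. One of $k+1$ and
$k+2$ is even, so $\pi_k=0$. The vector $s-e$ lies in the row space of $A$ and is
therefore orthogonal to the $u_i$ with odd $i$. Thus the same relations, with the
parities exchanged, hold for $\pi'_i=(p'_i)^T(s-e)$ and $\Sigma'_i=\sum_{j>i}s_j$.

Set $\rho_k=\rho'_k=0$ and go backwards. For odd $i$ define
\begin{equation}\label{rec}
 \rho_{i-1}=\rho_i+\frac\kappa{n_i},\qquad
 \rho'_{i-1}=\frac{n_i}{n_i+1}\cdot\frac{\rho'_i}{1+\kappa\rho'_i},
\end{equation}
and for even $i$ exchange the roles of $\rho$ and $\rho'$. Backward induction with
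(\ref{odd}) and (\ref{even}) gives
\[
 \pi_i\le\rho_i\Sigma_i,\qquad\pi'_i\le\rho'_i\Sigma'_i\qquad(0\le i\le k).
\]

All the numbers $\rho_i$ and $\rho'_i$ lie in $[0,\bar\rho]$, where
$\bar\rho=2/\sqrt n$. Indeed, each sequence applies the two maps in (\ref{rec})
alternately. Because $\kappa\bar\rho\le1$, the second map sends $[0,\bar\rho]$ into
$[0,\bar\rho-\kappa\bar\rho^2/2]=[0,\bar\rho-2\kappa/n]$, and the first adds at most
$2\kappa/n$. Moreover, for odd $i$, (\ref{rec}) gives
\[
 1-n_{i-1}\rho_{i-1}\rho'_{i-1}=\frac{1-n_i\rho_i\rho'_i}{1+\kappa\rho'_i},
\]
and for even $i$ the same holds with $\rho_i$ in the denominator. Hence
\[
 1-n\rho_0\rho'_0\ge(1+\kappa\bar\rho)^{-k}\ge\exp(-2\kappa k/\sqrt n).
\]

Finally, $\pi_0=(n-\Sigma_0)/\sqrt n$, so $\Sigma_0\ge n/(1+\sqrt n\rho_0)$, and
similarly for $\Sigma'_0$. Since $(x-e)^T(s-e)=0$,
\[
 x^Ts=\Sigma_0+\Sigma'_0-n
 \ge\frac{n\,(1-n\rho_0\rho'_0)}{(1+\sqrt n\rho_0)(1+\sqrt n\rho'_0)},
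\]
and the denominator is at most $9$. \qed

\begin{teo}\label{T3}
Let $n\ge24$ and $0.3\le\delta<1$. There are a linear program, a starting point on
its central path and a $\delta$-solver such that, for every $\eps<1/9$, every
symmetric method needs at least
\[
 \min\Big\{\frac n4,\ \frac\delta3\sqrt{\frac{n}{1-\delta^2}}\;\ln\frac1{9\eps}\Big\}
\]
calls to find a feasible point whose duality gap is reduced by the factor $\eps$.
\end{teo}

{\bf Proof:} The solver applies Lemma~\ref{Llink} with the smallest admissible $k$,
and solves the system exactly if there is none. Suppose that the method stops
after $T\le n/4$ calls. By symmetry and induction, the data of call number $j$ lie
in $\cS_{2j-2}$ and the answer lies in $\cS_{2j}$. The output therefore lies in
$\cS_{2T}$. Lemma~\ref{Lgap} gives $\eps\ge\frac19\exp(-4\kappa T/\sqrt n)$, and
the claim follows from $1/(4\kappa)\ge\delta/(3\chi)$. \qed

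\section{Practical aspects of recycling}\label{Prac}

Algorithm R asks the solver for the usual Newton direction. With
$\Theta=XS^{-1}$, an iterative method applied to the augmented system produces
\[
 \begin{bmatrix}-Q-\Theta^{-1}&A^T\\A&0\end{bmatrix}
 \begin{bmatrix}\Delta x\\\Delta y\end{bmatrix}
 =\begin{bmatrix}-X^{-1}\xi+r_x\\r_y\end{bmatrix}.
\]
Setting $\Delta s=Q\Delta x-A^T\Delta y$, we obtain an answer which satisfies
(\ref{test}) precisely when
\[
 r_y=0\quad\mbox{and}\quad
 \|\Theta^{1/2}r_x\|\le\delta\,\|\Theta^{1/2}X^{-1}\xi\| .
\]
This differs from the stopping rule in \cite{G} only by a diagonal weight. The
preconditioner, and indeed the whole solver, may change from one call to the next.
For a Krylov method with a fixed preconditioner, acceleration is already available
within a single system, and we claim no improvement on it.

The subspace problems need no access to $A$ or $Q$. Each minimises a
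self-concordant function of at most $q$ variables, and a Newton step for it costs
$\cO(nq^2)$ operations. We have assumed that these problems are solved exactly, as
one assumes an exact line search, and their cost is not included in
(\ref{bound}). Recycling can therefore save time only when solver calls are the
dominant expense. The bound (\ref{bound}) shows that storage $\cO(nq)$ reduces the
worst-case number of calls by nearly a factor $\sqrt q$, for any $q$ up to
$\min\{n,(1-\delta^2)^{-1}\}$. We have not optimised the constants or tested the
method numerically.

\section{Conclusions}\label{Conc}

Inexact feasible directions remain useful after the iteration for which they were
computed. When they are discarded, a relative residual $\delta$ close to one costs
a factor of order $1/(1-\delta)$ in the number of solver calls. When they are
recombined, and the barrier parameter is reduced faster than in a short-step
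method, the factor falls to $1/\sqrt{1-\delta}$ times a logarithm. The upper bound
uses only (\ref{mono}) and $\dim\cL=n$, so it also holds for monotone linear
complementarity problems. Both lower bounds hold already for linear programs. We
have not determined whether the factor $\ln(2/(1-\delta))$ is necessary, whether
(\ref{bound}) is sharp for intermediate $q$, or whether Theorem~\ref{T3} extends to
methods which are not symmetric.

\end{document}
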